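\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{eg}{Example}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\length}{length}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Orb}{\tilde{\Delta}}
\newcommand{\dmin}{\delta_{\min}}

\begin{document}

\title{A Short Proof of the Lim--Hagiwara Linear Programming Bound on
Permutation Code Sizes for the Kendall Tau Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rank modulation calls for permutation codes in the Kendall tau metric. Lim and
Hagiwara showed that the size of such a code is at most the value of a
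semidefinite programming (SDP) problem, and that this value is at most that of
a much smaller linear programming (LP) problem. This note gives a short proof
of both inequalities, for every code length $n$ and every minimum distance. We
keep their certificate matrix, but read its entries and eigenvalues directly
from one commutation identity. Neither SDP duality nor their decomposition of
conjugacy classes is needed. The same identity shows that the LP has at most
$p(n)^2$ distinct sign constraints, where $p(n)$ is the number of partitions
of $n$.
\end{abstract}

\section{Introduction}

A permutation code is a set of permutations that lie far apart in a chosen
metric. In rank modulation for flash memories~\cite{Jiang}, the basic error
exchanges two neighboring ranks, which leads to the Kendall tau metric. Barg
and Mazumdar~\cite{Barg} studied how large a code in this metric can be.

Delsarte~\cite{Delsarte} bounded codes in association schemes by linear
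programming (LP), and Tarnanen~\cite{Tarnanen} applied the method to
permutations under the Hamming metric. A similar LP exists whenever the
forbidden differences between codewords are closed under
conjugation~\cite{DLV}. For the Kendall tau metric they generally are not. Lim
and Hagiwara~\cite{LH} therefore passed to coherent configurations (CC), which
give a semidefinite programming (SDP) bound. Their main
theorem~\cite[Thm.~3]{LH} bounds the value of this SDP by that of an LP with
twice as many variables as there are partitions of the code length. Other
bounds have since come from anticodes~\cite{BE}, integer
programming~\cite{Abdollahi} and graph spectra~\cite{Abiad}. We know of no
proof of the Lim--Hagiwara theorem besides the original one.

This note proves the whole theorem more simply. A single identity between
matrix entries takes the place of the group-theoretic decomposition
in~\cite{LH}. It also yields a spanning set of eigenvectors, which settles
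positive semidefiniteness. The only result we quote is the classical
diagonalization that defines the coefficients of the LP.

The theorem, its certificate matrix, and the matrices $W$ and $M_j^{\pm}$ below
are due to Lim and Hagiwara. The step from a certificate to a bound on codes is
the classical argument for the theta number~\cite{Lovasz,MRR,Schrijver}, and
describing a CC by invariant matrices is standard~\cite{BI,ISDP}. Our
contribution is the shorter verification of the certificate, together with a
count of the LP constraints that follows from it. The numerical values of the
bound are unchanged.

\section{Background}

\subsection{Optimal Code Size and the Kendall Tau Metric}

Fix $n\geq 1$ and $\dmin\geq 1$. Write $\Sym_n$ for the group of permutations
of $\{1,\dots,n\}$, and $e$ for its identity. Let $\length(g)$ be the least
number of adjacent transpositions with product $g$. The \textbf{Kendall tau
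metric} is $\dist(x,y)=\length(x^{-1}y)$.

\begin{defn}[Optimal code size]
An $(n,\dmin)$ \textbf{code} is a set $\V\subseteq\Sym_n$ whose distinct
elements are at distance at least $\dmin$. The largest size $\#\V$ of such a
code is denoted $\mu(n,\dmin)$.
\end{defn}

The \textbf{longest element} $w_0$ is the involution $i\mapsto n+1-i$. It
determines two subgroups,
\[
\Psi_n=\{e,w_0\}\ \subseteq\
\Theta_n=\{\beta\in\Sym_n:\beta w_0=w_0\beta\}.
\]
Conjugation by $w_0$ permutes the adjacent transpositions. Hence
$\dist(\alpha x\beta^{-1},\alpha y\beta^{-1})=\dist(x,y)$ for all
$\alpha\in\Sym_n$ and $\beta\in\Psi_n$.

\subsection{Coherent Configurations (CC) and Invariant Matrices}
\label{sec:CC}

All matrices are real, with rows and columns indexed by $\Sym_n$. The identity
and all-ones matrices are $I$ and $J$.

For a subgroup $\Z$ of $\Sym_n$, let $(\alpha,\beta)\in\Sym_n\times\Z$ send the
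pair $(x,y)$ to $(\alpha x\beta^{-1},\alpha y\beta^{-1})$. The orbits are the
\textbf{orbitals} of the CC $(\Sym_n\times\Z,\Sym_n)$. Joining each orbital
with its transpose gives the \textbf{symmetrized orbitals} $\Orb_{\Z,j}$,
$1\leq j\leq\tilde d_{\Z}$. They partition the pairs, and we take
$\Orb_{\Z,1}$ to be the diagonal. Let $\tilde A_{\Z,j}$ be the 0-1 indicator
matrix of $\Orb_{\Z,j}$, and let $\Alg_{\Z}$ be the span of these matrices.

A matrix $F$ lies in $\Alg_{\Z}$ exactly when it is constant on each
$\Orb_{\Z,j}$, \emph{i.e.}, when it is symmetric and
\begin{equation}\label{eq:inv}
F_{\alpha x\beta^{-1},\,\alpha y\beta^{-1}}=F_{x,y}
\quad\text{for all } x,y,\alpha\in\Sym_n,\ \beta\in\Z .
\end{equation}
The coefficient of $\tilde A_{\Z,j}$ in $F$ is then the entry of $F$ at any
pair in $\Orb_{\Z,j}$.

The choice $\Z=\Psi_n$ gives the \textbf{length CC}. All pairs in
$\Orb_{\Psi_n,j}$ have the same distance, denoted $\delta_j$.

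The choice $\Z=\Sym_n$ gives the \textbf{conjugacy CC}. Number the cycle types
from $1$ to $d=p(n)$, and let $\kappa(g)$ be the number of the type of $g$,
with $\kappa(e)=1$. The orbitals have indicator matrices $A_1,\dots,A_d$, where
$(A_i)_{x,y}=1$ exactly when $\kappa(x^{-1}y)=i$. In particular
$\sum_iA_i=J$. The following classical fact supplies the coefficients of the
LP.\footnote{Every permutation is conjugate to its inverse, so the $A_i$ are
symmetric. They span the algebra of all matrices satisfying (\ref{eq:inv}) with
$\Z=\Sym_n$. An algebra of symmetric matrices is commutative, so one orthogonal
matrix diagonalizes it. Finally, a $d$-dimensional algebra of diagonal matrices
containing $I$ has a basis of $d$ 0-1 matrices with sum $I$.}

\begin{thm}[cf.~\cite{Tarnanen,BI}]\label{thm:conj}
The matrices $A_i$ are symmetric. There are an orthogonal matrix $U$, diagonal
0-1 matrices $I_1,\dots,I_d$ with sum $I$, and real numbers $p_{i,j}$, such
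that $U^TA_iU=\sum_{j=1}^dp_{i,j}I_j$ for all $i$.
\end{thm}

Put $E_j=UI_jU^T$ and $c_j=\sum_{i=1}^dp_{i,j}$. The only properties of the
$E_j$ that we use are
\begin{equation}\label{eq:E}
E_jA_i=p_{i,j}E_j,\qquad \sum_{j=1}^dE_j=I .
\end{equation}

\begin{eg}\label{eg:1}
For $\Sym_3$, list the cycle types as identity, transposition, 3-cycle. Let $s$
be the vector of signs of the permutations. We may take $E_1=J/6$,
$E_2=ss^T/6$ and $E_3=I-E_1-E_2$. For $j=1,2,3$, the triples
$(p_{1,j},p_{2,j},p_{3,j})$ are $(1,3,2)$, $(1,-3,2)$ and $(1,0,-1)$.
\end{eg}

\section{The Semidefinite Programming (SDP) Bound}

The following SDP is called the dual problem in~\cite{LH}. We keep the name,
although the primal problem will not be needed.

\begin{defn}[Dual problem, length CC and $\dmin$]
Let $b_1^*$ be the optimal value of
\begin{align}
&\min_{b\in\Real^{\tilde d_{\Psi_n}}}\ b_1 \label{eq:SDP}\\
\text{s.t. }\ &b_j\leq0\quad\text{for } j\geq2
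 \text{ with }\delta_j\geq\dmin,\nonumber\\
&\textstyle\sum_jb_j\tilde A_{\Psi_n,j}-J
 \ \text{ is positive semidefinite.}\nonumber
\end{align}
\end{defn}

The $b_j$ are the entries of $F=\sum_jb_j\tilde A_{\Psi_n,j}$. Thus
(\ref{eq:SDP}) minimizes the common diagonal entry $F_{e,e}$ over all
$F\in\Alg_{\Psi_n}$ such that
\begin{itemize}
\item[i)] $F_{x,y}\leq0$ whenever $\dist(x,y)\geq\dmin$;
\item[ii)] $F-J$ is positive semidefinite.
\end{itemize}
We call such an $F$ a \textbf{certificate}. Summing its entries over a code
gives the next bound, as recalled in the appendix.

\begin{pro}[cf.~\cite{Lovasz,MRR,Schrijver}]\label{pro:SDP}
We have $\mu(n,\dmin)\leq b_1^*$.
\end{pro}

\section{Length CC: The Linear Programming (LP) Bound}

Let $W$ be the permutation matrix with $W_{x,y}=1$ exactly when $x=yw_0$. Since
$w_0^2=e$, we have $W^T=W$ and $W^2=I$. Lim and Hagiwara look for certificates
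of the form
\begin{equation}\label{eq:F}
F=\sum_{i=1}^d\left(a_iA_i+a_{d+i}A_iW\right),\qquad a\in\Real^{2d}.
\end{equation}
Our verification rests on the identity
\begin{equation}\label{eq:key}
(A_iW)_{x,y}=(A_i)_{x,\,yw_0}=(A_i)_{xw_0,\,y}=(WA_i)_{x,y}.
\end{equation}
The outer equalities are matrix multiplication. The middle one is
(\ref{eq:inv}) for $A_i$, with $\alpha=e$ and $\beta=w_0$.

A first consequence of (\ref{eq:key}) is the lemma needed to write down the LP.
It is Lemma~1 of~\cite{LH}, and we reprove it in the appendix.

\begin{lem}\label{lem:t}
There are coefficients $t_{\ell,i}\in\{0,1\}$ such that, for $1\leq i\leq d$,
\begin{equation}\label{eq:t}
A_i=\sum_{\ell}t_{\ell,i}\tilde A_{\Theta_n,\ell},\qquad
A_iW=\sum_{\ell}t_{\ell,d+i}\tilde A_{\Theta_n,\ell}.
\end{equation}
\end{lem}

Let $\gamma_\ell$ be the largest distance of a pair in $\Orb_{\Theta_n,\ell}$.
Equivalently, it is the largest $\delta_j$ with
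$\Orb_{\Psi_n,j}\subseteq\Orb_{\Theta_n,\ell}$. For $1\leq j\leq d$, put
\[
M_j^{\pm}=\tfrac12E_j(I\pm W).
\]
In~\cite{LH} these two matrices are written $M_{1,j}$ and $M_{2,j}$.

\begin{thm}[LP bound, Lim and Hagiwara~\cite{LH}]\label{thm:main}
Let $n\geq1$ and $\dmin\geq1$, and consider the LP
\begin{align}
&\min_{a\in\Real^{2d}}\ \sum_{i=1}^{2d}t_{1,i}\,a_i \label{eq:LP}\\
\text{s.t. }\ &\sum_{i=1}^{2d}t_{\ell,i}\,a_i\leq0
 \quad\text{if }\ell\geq2\text{ and }\gamma_\ell\geq\dmin,\label{eq:sign}\\
&\sum_{i=1}^{d}(a_i\pm a_{d+i})\,p_{i,j}\geq c_j
 \quad\text{if }M_j^{\pm}\neq0,\label{eq:spec}
\end{align}
where (\ref{eq:spec}) ranges over $1\leq j\leq d$ and both signs. Every
feasible $a$, and so every optimal one, satisfies
\[
\mu(n,\dmin)\ \leq\ b_1^*\ \leq\ \sum_{i=1}^{2d}t_{1,i}\,a_i .
\]
\end{thm}

The proof is in the appendix. It shows that the sums in (\ref{eq:LP}) and
(\ref{eq:sign}) are \emph{entries} of $F$, while the slacks in (\ref{eq:spec}),
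\[
\lambda_j^{\pm}=\sum_{i=1}^{d}(a_i\pm a_{d+i})\,p_{i,j}-c_j ,
\]
taken over the nonzero $M_j^{\pm}$, are the \emph{eigenvalues} of $F-J$.
Table~\ref{tab:cmp} compares this with the original argument.

\begin{table}[t]
\centering
\caption{Ingredients of the Two Proofs}\label{tab:cmp}
\begin{tabular}{@{}p{0.17\columnwidth}p{0.47\columnwidth}p{0.25\columnwidth}@{}}
\toprule
Step & In~\cite{LH} & Here\\
\midrule
$\mu\leq b_1^*$ &
A primal SDP, a primal solution built from the code, and weak duality &
One quadratic form\\[3pt]
Lemma~\ref{lem:t} &
Orbitals matched with conjugacy classes under a subgroup, through the regular
representation; classes and their $w_0$-translates split into
$\Theta_n$-classes, then symmetrized &
Substitution in (\ref{eq:key})\\[3pt]
$F-J$ is positive semidef. &
$W$ commutes with the length CC and with each $E_j$; the $M_j^{\pm}$ are
symmetric, have eigenvalues $0$ or $1$, satisfy $M_j^+M_j^-=0$, and sum to
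$I$ &
Identity (\ref{eq:key}); the $M_j^{\pm}$ sum to $I$\\
\bottomrule
\end{tabular}
\end{table}

\begin{eg}
Continue Example~\ref{eg:1} with $\dmin=2$, and let
$a=(3,\frac32,0,-\frac32,0,0)$. Then $F=3I+\frac32(A_2-W)$ has entries
$3,\frac32,0,0$ at distances $0,1,2,3$. Here $M_1^-=M_2^+=0$, and the
eigenvalues of $F-J$ are $\lambda_1^+=\lambda_2^-=0$, $\lambda_3^+=\frac32$ and
$\lambda_3^-=\frac92$. The number $\lambda_2^+=-3$ is not an eigenvalue, and
the LP does not constrain it. Hence $\mu(3,2)\leq3$, which the even
permutations attain.
\end{eg}

Lim and Hagiwara leave open how many sign constraints (\ref{eq:sign}) there can
be~\cite[Sec.~IV]{LH}. Identity (\ref{eq:key}) bounds the number of
\emph{distinct} ones, and removes $\Theta_n$ from the LP.

\begin{cor}\label{cor:types}
The objective (\ref{eq:LP}) equals $a_1+a_{d+\kappa(w_0)}$. Up to repetition,
the constraints (\ref{eq:sign}) are exactly
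\[
a_{\kappa(g)}+a_{d+\kappa(gw_0)}\leq0
\quad\text{for all $g$ with }\length(g)\geq\dmin .
\]
In particular, at most $d^2=p(n)^2$ of them are distinct.
\end{cor}

For $n=11$ this gives at most $56^2=3136$ sign constraints, whereas the index
$\ell$ takes $7578$ values~\cite[Table~II]{LH}.

\section{Conclusion \& Future Directions}

The Lim--Hagiwara bound follows from reading off the entries and eigenvalues of
one matrix, and identity (\ref{eq:key}) gives access to both. A computational
question remains. By Corollary~\ref{cor:types}, the sign constraints are
determined by the largest length of a permutation $g$ for which $g$ and $gw_0$
have prescribed cycle types. We have not given an efficient way to find these
lengths. Such a method would help to evaluate the bound for longer codes.

\appendix

\subsubsection{Certificates bound code sizes}
We begin with the classical step.

\begin{proof}[Proof of Proposition~\ref{pro:SDP}]
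Let $F$ be a certificate, and let $v$ be the indicator vector of a nonempty
$(n,\dmin)$ code $\V$. By ii) and then i),
\[
0\leq v^T(F-J)v\leq \#\V\cdot F_{e,e}-(\#\V)^2 .
\]
Hence $\#\V\leq F_{e,e}$.
\end{proof}

\subsubsection{The coefficients $t_{\ell,i}$}
Next we apply (\ref{eq:key}) to the entries of $A_iW$.

\begin{proof}[Proof of Lemma~\ref{lem:t}]
Both $A_i$ and $A_iW$ are 0-1 matrices, so it is enough to place them in
$\Alg_{\Theta_n}$. We have $A_i\in\Alg_{\Sym_n}\subseteq\Alg_{\Theta_n}$. By
(\ref{eq:key}), $(A_iW)^T=WA_i=A_iW$. Any $\beta\in\Theta_n$ commutes with
$w_0$, so
\begin{align*}
(A_iW)_{\alpha x\beta^{-1},\,\alpha y\beta^{-1}}
&=(A_i)_{\alpha x\beta^{-1},\,\alpha yw_0\beta^{-1}}\\
&=(A_i)_{x,\,yw_0}=(A_iW)_{x,y},
\end{align*}
which is (\ref{eq:inv}).
\end{proof}

\subsubsection{Main theorem}
Proposition~\ref{pro:SDP} gives the first inequality, so only the second
remains.

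\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a$ be feasible, and define $F$ by (\ref{eq:F}). By (\ref{eq:t}), $F$ lies
in $\Alg_{\Theta_n}\subseteq\Alg_{\Psi_n}$, and its entries on
$\Orb_{\Theta_n,\ell}$ equal $\sum_it_{\ell,i}a_i$. A pair at distance at least
$\dmin$ lies in some $\Orb_{\Theta_n,\ell}$ with $\ell\geq2$ and
$\gamma_\ell\geq\dmin$. So (\ref{eq:sign}) gives i).

By (\ref{eq:key}) and (\ref{eq:E}) we have $M_j^{\pm}A_i=p_{i,j}M_j^{\pm}$, and
$W^2=I$ gives $M_j^{\pm}W=\pm M_j^{\pm}$. Since $J=\sum_iA_i$, it follows that
\[
M_j^{\pm}(F-J)=\lambda_j^{\pm}M_j^{\pm}.
\]
Thus each nonzero row of $M_j^{\pm}$ is a left eigenvector of the symmetric
matrix $F-J$, and its eigenvalue is nonnegative by (\ref{eq:spec}). These rows
span the whole space, because $\sum_j(M_j^++M_j^-)=\sum_jE_j=I$. So $F-J$ has
no other eigenvalues, and ii) holds.

Therefore $F$ is a certificate, and $b_1^*\leq F_{e,e}=\sum_it_{1,i}a_i$.
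\end{proof}

\subsubsection{Sign constraints}
This last part is not needed for Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:types}]
Take any $(x,y)\in\Orb_{\Theta_n,\ell}$ and put $g=x^{-1}y$. By (\ref{eq:t}),
(\ref{eq:F}) and (\ref{eq:key}), every $a\in\Real^{2d}$ satisfies
\[
\sum_{i=1}^{2d}t_{\ell,i}\,a_i=F_{x,y}=a_{\kappa(g)}+a_{d+\kappa(gw_0)}.
\]
For $\ell=1$ we have $g=e$, which gives the objective. An index $\ell$ appears
in (\ref{eq:sign}) exactly when the pair can be chosen with
$\length(g)\geq\dmin$. Every such $g$ arises, from the pair $(e,g)$.
\end{proof}

\end{document}
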